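# A Tight $T^{-2/3}$ Barrier for Primal-Dual Push-Sum Equilibrium Learning with Non-Increasing Stepsizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how fast the primal-dual push-sum algorithm of Du and Meng can learn the variational equilibrium of a time-invariant, strongly monotone stochastic aggregative game with convex coupled constraints and bounded gradient samples. The known bound on the squared error after $T$ rounds is $\mathcal O(T^{-1/4})$. For each $T$, we construct two games with two affine constraints whose equilibria are $\Omega(T^{-1/3})$ apart, and on which the algorithm, from a specified initial point, produces the same trajectory. This holds on every admissible network and for all stepsizes in $[0,1]$, including adaptive ones, provided that the primal or the dual stepsize is non-increasing. Hence no post-processing of such a run has worst-case squared error below order $T^{-2/3}$. A horizon-dependent schedule attains $\mathcal O(T^{-2/3}+T^{-1}\ln\frac1\delta)$ with probability $1-\delta$, also for the last iterate. We further find the exact worst-case exponent of every power-law schedule allowed by Du and Meng, and show that adding a constraint tracker gives $\mathcal O(T^{-1}\ln\frac T\delta)$. Finally, an example shows that their constraint violation bound for online games fails for some allowed stepsizes.

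## I. INTRODUCTION

When selfish players share limited resources, the usual target is the variational generalized Nash equilibrium (vGNE), at which everyone faces the same price for each resource. Without a coordinator, the players must learn these prices from their neighbors.

Distributed methods for aggregative games rely on local estimates of the aggregate [2]. With affine coupled constraints and exact gradients, convergence on time-varying networks was proved in [3], and a linear rate under a rank condition in [4]. With sampled gradients, almost sure convergence was proved in [5]. Under payoff feedback with affine constraints and a common multiplier, [6] obtains mean-square rates up to $T^{-4/7}$. The centralized method in [7] handles nonlinear constraints in monotone games, without a rate for the equilibrium error. In strongly convex stochastic optimization, the rate $1/T$ is available for centralized problems with exactly known functional constraints [8] and for decentralized problems with a common constraint set [9].

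Du and Meng [1] treat sampled gradients, nonlinear coupled constraints and time-varying unbalanced graphs together. Their algorithm combines push-sum [10] with a regularized dual update [11]. For strongly monotone games they bound the squared error of the averaged decision by $\mathcal O(T^{-1/4}(1+\ln\frac1\delta))$, and they give no rate for the last iterate. We ask how much of the gap to $1/T$ is due to the analysis and how much to the algorithm.

The closest lower bound we know is that of Jakovetić, Xavier and Moura [12]. They show that distributed gradient descent with power-law stepsizes has worst-case objective error $\Omega(T^{-2/3})$ on smooth convex problems, because large steps cause disagreement and small steps make slow progress. Our exponent comes from the same balance. That balance alone, however, does not exclude taking large steps first and small steps at the end, adapting the steps, or extrapolating the bias away.

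We exclude these options by making the two effects interact in one game. A player who exceeds its own share of a constraint keeps a multiplier of the order of the dual stepsize, even when the constraint is slack overall. In our game, this spurious price leads the player to oversatisfy a second constraint, which binds at equilibrium. The second multiplier can then grow only while the dual stepsize is small, and so it grows slowly.

Our contributions are as follows. Items i)–iii) concern time-invariant, strongly monotone games with bounded gradient samples.

- i) If the primal or the dual stepsize is non-increasing, every estimate computed from a run of the algorithm in [1] has worst-case squared error $\Omega(T^{-2/3})$ (Theorem 1). The hard games have two constraints. They depend on $T$, but not on the stepsizes, and they satisfy the assumptions with fixed constants.
- ii) A horizon-dependent schedule attains this order with high probability, for both the last iterate and the average (Theorem 2). For the power-law schedules allowed in [1], we find the exact worst-case exponent of the average. Its supremum is $2/5$ (Theorem 3 and Corollary 1).
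- iii) Tracking the total constraint value, as in [13], [14], removes the barrier. With a horizon-dependent schedule the squared error becomes $\mathcal O(T^{-1}\ln\frac T\delta)$ (Theorem 4).
- iv) For online games, we give a counterexample to the constraint violation bound in [1, Corollary 1] when the regularization exponent is below $1/6$ (Proposition 1).

Section II fixes the model and Section III states the results. Section IV gives the online example and Section V concludes. Proofs are in the Appendix.

*Notations:* $[N]=\{1,\dots,N\}$. The symbol $\|\cdot\|$ is the Euclidean or spectral norm, $[x]_l$ is the $l$-th entry of $x$, $[x]_+$ is the entrywise positive part, and $\Pi_X$ is the projection onto $X$. For $y\in\mathbb R^N$, let $\operatorname{sp}(y)=\max_i[y]_i-\min_i[y]_i$. Sums over $k<t$ start at $k=0$.

## II. PRELIMINARIES

### A. Graph Theory

There are $N\ge2$ players. At time $t$, player $i$ receives a message from player $j$ when $w_{ij,t}>0$. The matrices $\mathcal W_t=[w_{ij,t}]$ are nonnegative and deterministic.

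**Assumption 1.** Each $\mathcal W_t$ is column-stochastic with positive diagonal, and its positive entries are at least $\underline w\in(0,1)$. The union of the graphs over any $U$ consecutive rounds is strongly connected.

Throughout, we write
$$r=\underline w^{NU},\qquad c=\underline w/N,\qquad \vartheta=(1-r^2/2)^{1/(NU)}.$$

### B. Problem Formulation

Player $i$ chooses $x_i\in X_i\subset\mathbb R^{d_i}$ and has cost $f_i(x_i,\sigma(x))=\mathbb E[F_i(x_i,\sigma(x),\xi_i)]$, where $\sigma(x)=\frac1N\sum_i\psi_i(x_i)\in\mathbb R^n$. The players share the $m$ constraints $g(x)=\sum_ig_i(x_i)\le\mathbf 0$. Put $X=\prod_iX_i$ and
$$p_i(x_i,\sigma)=\nabla_1f_i(x_i,\sigma)+\tfrac1N\nabla\psi_i(x_i)\nabla_2f_i(x_i,\sigma).$$
The pseudo-gradient $G(x)$ stacks the vectors $p_i(x_i,\sigma(x))$.

**Assumption 2.** Each $X_i$ is nonempty, compact and convex, and $f_i,g_i,\psi_i$ are differentiable. The cost $f_i(x_i,\sigma(x))$ and the entries of $g_i$ are convex in $x_i$. On $X_i$, the norms of $x_i,g_i,\psi_i$ are at most $L$, and $\|\nabla g_i\|\le M$. The maps $\psi_i$ and $p_i(x_i,\cdot)$ are Lipschitz with constants $L_\sigma$ and $L_f$.

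**Assumption 3.** The map $G$ is $\rho$-strongly monotone on $X$, with $\rho\in(0,1]$ without loss of generality. Slater's condition holds, and the vGNE $x^*$ has a multiplier $\mu^*\ge\mathbf 0$ with $\|\mu^*\|\le\chi$. That is, $g(x^*)\le\mathbf 0$, $\langle\mu^*,g(x^*)\rangle=0$, and
$$\langle G(x^*)+\nabla g(x^*)\mu^*,x-x^*\rangle\ge0\qquad\forall x\in X.\tag{1}$$

### C. High Probability Bound

At time $t$, player $i$ draws $\xi_{i,t}$ and receives a gradient sample $q_i(x_i,\sigma,\xi_{i,t})$. Let $\mathscr F_t$ be generated by the samples drawn before time $t$.

**Assumption 4.** For $\mathscr F_t$-measurable $(x_i,\sigma)$, we have $\mathbb E[q_i(x_i,\sigma,\xi_{i,t})\mid\mathscr F_t]=p_i(x_i,\sigma)$ and $\|q_i(x_i,\sigma,\xi_{i,t})\|\le S$.

This is the setting of [1, Theorem 3], whose sub-Gaussian condition follows from the bound $S$. We seek bounds that hold with probability at least $1-\delta$, for $\delta\in(0,1)$ and $T\ge4$. The letter $C$ denotes constants that depend only on $N,U,\underline w,m,n,L,M,L_\sigma,L_f,\rho,\chi,S$, unless stated otherwise. "Worst case" refers to all games and initial points with given values of these parameters.

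## III. MAIN RESULTS

We first recall the method of [1]. All stepsizes $\alpha_t,\beta_t,\gamma_t$ lie in $[0,1]$.

**Algorithm 1 (primal-dual push-sum [1]).** Start from $x_{i,0}\in X_i$, $z_{i,0}=1$, $\mu_{i,0}=\mathbf 0$ and $\sigma_{i,0}=\psi_i(x_{i,0})$. For $t\ge0$, set $h_{i,t}=g_i(x_{i,t})$ and
$$\begin{aligned}
z_{i,t+1}&=\textstyle\sum_jw_{ij,t}z_{j,t},\quad \hat\mu_{i,t}=\sum_jw_{ij,t}\mu_{j,t},\quad \hat\sigma_{i,t}=\sum_jw_{ij,t}\sigma_{j,t},\\
\tilde\mu_{i,t}&=\hat\mu_{i,t}/z_{i,t+1},\qquad \tilde\sigma_{i,t}=\hat\sigma_{i,t}/z_{i,t+1},\\
s_{i,t}&=q_i(x_{i,t},\tilde\sigma_{i,t},\xi_{i,t})+\nabla g_i(x_{i,t})\tilde\mu_{i,t},\\
x_{i,t+1}&=\Pi_{X_i}[x_{i,t}-\alpha_ts_{i,t}],\\
\mu_{i,t+1}&=[(1-\gamma_t\beta_t)\hat\mu_{i,t}+\gamma_th_{i,t}]_+,\\
\sigma_{i,t+1}&=\hat\sigma_{i,t}+\psi_i(x_{i,t+1})-\psi_i(x_{i,t}).
\end{aligned}$$

In [1], all three stepsize sequences are required to be non-increasing. For comparison, we also study the variant with the constraint tracker of [13], [14].

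**Algorithm 2 (with constraint tracking).** Run Algorithm 1 with $h_{i,t}$ defined instead by $\pi_{i,0}=g_i(x_{i,0})$ and
$$h_{i,t}=\textstyle\sum_jw_{ij,t}\pi_{j,t},\qquad \pi_{i,t+1}=h_{i,t}+g_i(x_{i,t+1})-g_i(x_{i,t}).$$

Write $\bar x_T=\frac1T\sum_{t=1}^Tx_t$, $\bar\mu_t=\frac1N\sum_i\mu_{i,t}$ and $E_t=\|x_t-x^*\|$. Let $P_t=\operatorname{diag}(z_{t+1})^{-1}\mathcal W_t\operatorname{diag}(z_t)$. The first lemma shows that clipping common to all players does not prevent consensus.

**Lemma 1.** Under Assumption 1, $\sum_iz_{i,t}=N$, $r\le z_{i,t}\le N$, and $P_t$ is row-stochastic. Suppose $y_{t+1}=\varphi_t(P_ty_t)+\eta_t$ in $\mathbb R^N$, where $\varphi_t:\mathbb R\to\mathbb R$ is nondecreasing, 1-Lipschitz and applied entrywise. Then
$$\operatorname{sp}(y_t)\le2\vartheta^t\operatorname{sp}(y_0)+2\sum_{k<t}\vartheta^{t-1-k}\operatorname{sp}(\eta_k).$$

*Proof:* See Appendix A.

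Define
$$D_t=\max_{i,j}\Big\|\frac{\mu_{i,t}}{z_{i,t}}-\frac{\mu_{j,t}}{z_{j,t}}\Big\|_\infty,\qquad \varepsilon_t=\vartheta^t+\sum_{k<t}\vartheta^{t-k}\|x_{k+1}-x_k\|.$$

**Lemma 2.** Under Assumptions 1 and 2, both algorithms satisfy
$$\textstyle\sum_ih_{i,t}=g(x_t),\quad \|\tilde\sigma_{i,t}-\sigma(x_t)\|\le C\varepsilon_t,\quad D_t\le C,\quad \|\bar\mu_t\|\le Ct.$$
The vectors $\tilde\mu_{i,t}$ and $\mu_{i,t}/z_{i,t}$ are entrywise within $D_t$ of $\bar\mu_t$. Moreover,
$$D_t\le C\sum_{k<t}\vartheta^{t-k}\gamma_k\ \ \text{(Algorithm 1)},\qquad D_t\le C\sum_{k<t}\vartheta^{t-k}\gamma_k\varepsilon_k\ \ \text{(Algorithm 2)}.\tag{2}$$

*Proof:* See Appendix B.

The analysis in [1] measures the distance from $\bar\mu_t$ to $\mu^*$ and incurs an error of order $\gamma_t$. We measure the distance to a small box, which reduces the error to order $\gamma_t^2$. Given a deterministic non-increasing sequence $\kappa_t\ge0$, let
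$$B_t=\{\mu:\mu^*\le\mu\le\mu^*+\kappa_t\mathbf 1\},\qquad e_t=\bar\mu_t-\Pi_{B_t}[\bar\mu_t],$$
$$\Delta_t=g(x_t)-g(x^*),\qquad b_t=\Delta_t/N-\beta_t\bar\mu_t.$$

**Lemma 3.** Under Assumptions 1–3, if $D_{t+1}\le\kappa_{t+1}$, then both algorithms satisfy
$$\|e_{t+1}\|\le\|e_t+\gamma_tb_t\|+\sqrt m\,(\kappa_t-\kappa_{t+1}).$$

*Proof:* See Appendix C.

Let $\bar\gamma=\min\{1/2,\rho/(8M^2)\}$.

**Lemma 4.** Let Assumptions 1–4 hold and run either algorithm. Suppose the stepsizes are deterministic, $\gamma_t>0$ is non-increasing, and $\alpha_t\ge1/(t+1)$. Suppose also that, for some $t_0\ge1$ and all $t\ge t_0$,
$$\gamma_t\le\bar\gamma,\qquad 1/\alpha_t-1/\alpha_{t-1}\le\rho.$$
Then, with probability at least $1-\delta$, the following holds for every $\tau\ge1$ such that $D_t\le\kappa_t$ for all $t\le\tau$:
$$\frac{\gamma_{\tau-1}}{\alpha_{\tau-1}}E_\tau^2+\|\bar\mu_\tau\|^2+\sum_{t<\tau}\gamma_tE_t^2\le CA_\tau\exp\Big(\sum_{t<\tau}\gamma_t[C\alpha_t-\beta_t]_+\Big).\tag{3}$$
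Here $A_\tau=1+\gamma_0\ln\frac1\delta+\sum_{t<\tau}\gamma_t(\beta_t+\kappa_t^2)$, and $C$ may also depend on $t_0$ and $\kappa_0$.

*Proof:* See Appendix D.

We next define the hard games. Fix $\theta\in(0,1/9]$. In the game $\Gamma_\theta$, player 1 chooses $x_1=(u^+,u^-,v)\in[0,1]^3$ and every other player chooses $x_i\in[0,1]$. All $\psi_i$ vanish, the samples $\xi$ are independent uniform signs, and
$$\begin{aligned}
F_1&=\tfrac12\|x_1\|^2-\xi(u^+-u^-),& g_1&=\big(3-u^+-u^-,\ \theta(3\theta-u^+-u^--v)\big),\\
F_2&=\tfrac12x_2^2+2x_2,& g_2&=(-4,\ -x_2),\\
F_i&=\tfrac12x_i^2,& g_i&=(0,0)\qquad(i\ge3).
\end{aligned}$$
The oracle returns $q_i=\nabla_1F_i$. The game $\Gamma'_\theta$ is obtained by adding $\frac34[v-\theta/2]_+^2$ to $F_1$. Both games are started at $x_{1,0}=(1,1,0)$ and $x_{i,0}=0$ for $i\ge2$.

Both satisfy Assumptions 2–4 with $L=5$, $M=2$, $S=4$, $\rho=1$ and $\chi=2$. The all-ones decision gives $g\le-\mathbf 1$, so the Slater margin is also uniform in $\theta$. The first constraint is slack everywhere. Substitution in the conditions of Assumption 3 shows that $x_i^*=0$ for $i\ge2$, and
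$$\Gamma_\theta:\ x_1^*=(\theta,\theta,\theta),\ \mu^*=(0,1);\qquad \Gamma'_\theta:\ x_1^*=\big(\tfrac{9\theta}8,\tfrac{9\theta}8,\tfrac{3\theta}4\big),\ \mu^*=\big(0,\tfrac98\big).\tag{4}$$

Let $Y_t=u_t^++u_t^-$ and $\Lambda_t=\sum_i[\mu_{i,t}]_2$.

**Lemma 5.** Under Assumption 1, every run of Algorithm 1 on $\Gamma_\theta$ satisfies $Y_1\ge2/3$ and
$$Y_t\ge\alpha_{t-1},\qquad Y_{t+1}\ge\min\{1,(1-\alpha_t)Y_t+c\,\alpha_t\gamma_{t-1}\}\qquad(t\ge1),\tag{5}$$
$$\Lambda_{t+1}\le(1-\gamma_t\beta_t)\Lambda_t+3\theta^2\gamma_t\mathbb 1\{Y_t<3\theta\}\qquad(t\ge0),\tag{6}$$
$$v_{t+1}\le(1-\alpha_t)v_t+\alpha_t\theta\Lambda_t/r\qquad(t\ge0).\tag{7}$$
If $\gamma_t$ is non-increasing, then $Y_t\ge c\gamma_{t-1}$ for all $t\ge1$.

*Proof:* See Appendix E.

We can now state the lower bound.

**Theorem 1.** Fix any network satisfying Assumption 1 and any $T\ge4$. Put
$$\theta=\Big(\frac{rc}{108\,T}\Big)^{1/3}.$$
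Run Algorithm 1 with stepsizes in $[0,1]$ such that at least one of $(\alpha_t)_{t<T}$ and $(\gamma_t)_{t<T}$ is non-increasing.

- i) On $\Gamma_\theta$, for every realization of the samples, each point $\hat x$ in the convex hull of $x_0,\dots,x_T$ satisfies $\|\hat x-x^*\|^2\ge\theta^2/4$. The stepsizes may depend on the game and on all the samples.
- ii) Let the stepsizes be chosen by any rule, possibly randomized, from the history of the run. The history includes all players' states and samples, and the values and gradients of $F_i,g_i$ at the visited points. Let $\hat x$ be any function, possibly randomized, of the history up to time $T$. Then on at least one of $\Gamma_\theta$ and $\Gamma'_\theta$,
$$\mathbb P\Big[\|\hat x-x^*\|^2\ge\frac1{64}\Big(\frac{rc}{108\,T}\Big)^{2/3}\Big]\ge\frac12.$$

*Proof:* See Appendix F.

**Remark 1.** Theorem 1 covers the complete graph with exact averaging in every round, so better mixing does not remove the barrier. It also covers restarted or pulsed dual steps, as long as the primal steps do not increase. Part ii) uses the classical argument by indistinguishable instances [15], and it rules out extrapolation and model fitting as well as weighted averaging.

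The next theorem shows that the order $T^{-2/3}$ is attained.

**Theorem 2.** Let Assumptions 1–4 hold. Run Algorithm 1 with
$$\alpha_t=\frac1{1+\rho t},\qquad \beta_t=\frac1T,\qquad \gamma_t=\bar\gamma\,T^{-1/3}.$$
With probability at least $1-\delta$,
$$\max\{\|x_T-x^*\|^2,\|\bar x_T-x^*\|^2\}\le C\Big(T^{-2/3}+\frac{\ln(1/\delta)}T\Big).$$

*Proof:* See Appendix G.

**Remark 2.** The upper bound needs no Lipschitz continuity of $G$ or $\nabla g$ and no rank condition. The lower bound already holds with piecewise quadratic costs and affine constraints. Assuming Lipschitz gradients therefore cannot improve the worst-case exponent.

We now turn to the schedules used in [1], which need neither $T$ nor $\rho$.

**Theorem 3.** Let $\alpha_0=\beta_0=\gamma_0=1$ and $(\alpha_t,\beta_t,\gamma_t)=(t^{-a_1},t^{-a_2},t^{-a_3})$ for $t\ge1$. Suppose $a_1,a_3\in(0,1)$, $a_2>0$ and $a_1>\min\{a_2,1-a_3\}$. Put
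$$a^\star=\min\{a_2,\ 2a_3,\ 1-a_3\}.$$
For Algorithm 1, the following hold with constants that may also depend on $a_1,a_2,a_3$.

- i) Under Assumptions 1–4, with probability at least $1-\delta$,
$$\|\bar x_T-x^*\|^2\le C\big(T^{-a^\star}\ln T+T^{-(1-a_3)}\ln\tfrac1\delta\big).$$
The factor $\ln T$ can be omitted if $a_3\ne1/3$ and $a_2+a_3\ne1$.
- ii) Under Assumption 1, for every $T\ge4$ there is a $\theta\in(0,1/9]$ such that every run on $\Gamma_\theta$ has $\|\bar x_T-x^*\|^2\ge T^{-a^\star}/C$.

*Proof:* See Appendix H.

**Corollary 1.** Under Assumptions 1–4, the worst-case exponent of $\|\bar x_T-x^*\|^2$ for the choice $(a_1,a_2,a_3)=(3/4,1/4,1/4)$ in [1, Corollary 2] is exactly $1/4$. Over the range allowed in [1], namely $a_1,a_3\in(0,1)$, $a_1>2a_2>0$ and $2a_2+a_3<1$, the supremum of the exponent is $2/5$ and is not attained. Outside that range, $(3/4,2/3,1/3)$ attains the exponent $2/3$.

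*Proof:* See Appendix I.

The barrier disappears when the dual update uses a tracked constraint value.

**Theorem 4.** Let Assumptions 1–4 hold. Run Algorithm 2 with $\alpha_t=1/(1+\rho t)$, $\beta_t=1/T$ and $\gamma_t=\bar\gamma/\ln T$. With probability at least $1-\delta$,
$$\max\{\|x_T-x^*\|^2,\|\bar x_T-x^*\|^2\}\le C\,\frac{\ln(T/\delta)}T.$$

*Proof:* See Appendix J.

**Remark 3.** Estimating the bias of a coin is the special case $F_1=\frac12(x_1-\xi)^2$. No method can therefore have worst-case squared error below order $1/T$, and Theorem 4 is optimal up to a logarithmic factor. Its additional cost is $m$ numbers per message.

## IV. AN ONLINE EXAMPLE

Algorithm 1 is also applied in [1] to time-varying $f_{i,t}$ and $g_{i,t}$. There it is assumed that each player has a fixed decision that is feasible against the others' decisions in every round. The violation is $\mathcal R_g(T)=\|[\sum_{t=1}^Tg_t(x_t)]_+\|$.

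For power-law stepsizes with $a_1=\frac12+a_2$, $a_3=\frac12-a_2$ and $a_2\in(0,\frac12)$, [1, Corollary 1] asserts that $\mathcal R_g(T)=\mathcal O(T^{3/4+a_2})$ at fixed confidence. Consider the noiseless game with $\psi_i=0$ and
$$X_i=[-1,1],\qquad f_{i,t}=-x_i,\qquad g_{i,t}(x_i)=\sqrt{r\beta_t}\,\big(x_i-1+\tfrac1N\big).$$
The decision $x=\mathbf 0$ is strictly feasible at every time. The decision $x_i=0$ is feasible whatever the others play. Thus the assumptions of [1, Theorem 1] hold.

**Proposition 1.** Under Assumption 1, run Algorithm 1 on this game from $x_0=\mathbf 1$, with $\beta_0=1$, $\beta_t=t^{-a_2}$ for some $a_2>0$, and any $\alpha_t,\gamma_t\in[0,1]$. Then $x_t=\mathbf 1$ for all $t$, and
$$\mathcal R_g(T)\ge\sqrt r\,T^{1-a_2/2}.$$

*Proof:* See Appendix K.

For $a_2<1/6$, this contradicts the asserted bound, and hence also the violation bound in [1, Theorem 1]. The proof of [1, Lemma 6] takes $\langle p_{i,t},x_{i,t}-x_i^\star\rangle$ to be nonnegative, where $x_i^\star$ is the best fixed feasible decision. In this example $x_i^\star=0$ and the inner product is $-1$. None of our proofs uses a result of [1].

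## V. CONCLUSION

For strongly monotone stochastic aggregative games with at least two coupled constraints, the best worst-case squared error of primal-dual push-sum with non-increasing stepsizes has order $T^{-2/3}$. The improvement from $T^{-1/4}$ needs only new stepsizes and a sharper analysis. Constraint tracking then reaches $1/T$ up to a logarithm.

Three questions remain open. The first is whether the barrier survives when both $\alpha_t$ and $\gamma_t$ may increase. The second is the optimal exponent with a single constraint. The third is whether one game, independent of $T$, can be nearly as hard as our family.

## APPENDIX

### A. Proof of Lemma 1

Column-stochasticity gives $\sum_iz_{i,t}=N$. Put $H=NU$. The set of nodes reached from a given node never shrinks, and it gains a node every $U$ rounds until it equals $[N]$. Hence every product of $H$ consecutive matrices $\mathcal W_t$ has all entries at least $r$. This gives $z_{i,t}\ge r$ for $t\ge H$. For $t<H$, we have $z_{i,t}\ge\underline w^t\ge r$.

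The matrix $P_t$ is row-stochastic by definition, so it does not increase $\operatorname{sp}$. A product of $H$ consecutive matrices $P_t$ has entries at least $r^2/N$, so it multiplies $\operatorname{sp}$ by at most $1-r^2$.

Let $\eta'_t=P_ty_t-\varphi_t(P_ty_t)$. Both $\varphi_t$ and $\mathrm{id}-\varphi_t$ are nondecreasing, so
$$0\le\operatorname{sp}(\eta'_t)=\operatorname{sp}(P_ty_t)-\operatorname{sp}(\varphi_t(P_ty_t))\le\operatorname{sp}(y_t)-\operatorname{sp}(y_{t+1})+\operatorname{sp}(\eta_t).\tag{8}$$
Unroll $y_{t+1}=P_ty_t+\eta_t-\eta'_t$ over $H$ rounds and sum (8). This yields
$$\operatorname{sp}(y_{t+H})\le(2-r^2)\operatorname{sp}(y_t)-\operatorname{sp}(y_{t+H})+2\sum_{k=t}^{t+H-1}\operatorname{sp}(\eta_k).$$
Equivalently, $\operatorname{sp}(y_{t+H})\le\vartheta^H\operatorname{sp}(y_t)+\sum_{k=t}^{t+H-1}\operatorname{sp}(\eta_k)$. Apply this backwards in blocks of length $H$, and use (8) for the remaining initial rounds. The claim follows because $\vartheta^{-H}\le2$. ∎

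### B. Proof of Lemma 2

Column-stochasticity and induction give $\sum_i\sigma_{i,t}=N\sigma(x_t)$ and $\sum_i\pi_{i,t}=g(x_t)$. Hence $\sum_ih_{i,t}=g(x_t)$ in both algorithms.

Apply Lemma 1 to $[y_t]_i=[\sigma_{i,t}]_l/z_{i,t}$, with $\varphi_t=\mathrm{id}$ and $\|\eta_t\|_\infty\le L_\sigma\|x_{t+1}-x_t\|/r$. Both $[\tilde\sigma_{i,t}]_l=[P_ty_t]_i$ and $[\sigma(x_t)]_l=\sum_j(z_{j,t}/N)[y_t]_j$ are convex combinations of the entries of $y_t$. Thus $\|\tilde\sigma_{i,t}-\sigma(x_t)\|\le C\varepsilon_t$.

For Algorithm 2, the same argument applied to $\pi_{i,t}$ gives
$$\|h_{i,t}/z_{i,t+1}-g(x_t)/N\|\le C\varepsilon_t.\tag{9}$$
For Algorithm 1, the left side of (9) is at most $C$.

Now take $[y_t]_i=[\mu_{i,t}]_l/z_{i,t}$ and $\varphi_t(s)=[(1-\gamma_t\beta_t)s+\gamma_t[g(x_t)]_l/N]_+$. Then $y_0=\mathbf 0$, and $|[\eta_t]_i|$ is at most $\gamma_t$ times the left side of (9). Lemma 1 gives (2).

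The vectors $\tilde\mu_{i,t}$ and $\bar\mu_t$ are convex combinations of the vectors $\mu_{j,t}/z_{j,t}$, which gives the entrywise bounds. Compactness gives $\varepsilon_t\le C$, so $D_t\le C$ and $\|h_{i,t}\|\le C$. Finally, $\sum_i\|\mu_{i,t}\|_1$ grows by at most $\sum_i\|h_{i,t}\|_1\le C$ per round. ∎

### C. Proof of Lemma 3

Let $\mu'=\bar\mu_t+\gamma_tb_t$. By Lemma 2, the average of the dual updates before projection is $\mu'+\gamma_tg(x^*)/N$. Fix an entry $l$.

Suppose $[\bar\mu_{t+1}]_l>[\mu^*]_l+\kappa_{t+1}$. Then $[\bar\mu_{t+1}]_l>D_{t+1}$, so $[\mu_{i,t+1}]_l>0$ for every $i$. No projection is active in this entry. Since $g(x^*)\le\mathbf 0$, we get $[\mu']_l\ge[\bar\mu_{t+1}]_l$.

Suppose instead $[\bar\mu_{t+1}]_l<[\mu^*]_l$. Then $[\mu^*]_l>0$, so $[g(x^*)]_l=0$. Projection can only increase an entry, so $[\mu']_l\le[\bar\mu_{t+1}]_l$.

In each entry, therefore, $\bar\mu_{t+1}$ is no farther from $B_{t+1}$ than $\mu'$ is. Hence
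$$\|e_{t+1}\|\le\operatorname{dist}(\mu',B_{t+1})\le\operatorname{dist}(\mu',B_t)+\sqrt m(\kappa_t-\kappa_{t+1}).$$
It remains to note that $\operatorname{dist}(\mu',B_t)\le\|\mu'-\Pi_{B_t}[\bar\mu_t]\|=\|e_t+\gamma_tb_t\|$. ∎

### D. Proof of Lemma 4

For $\tau\le t_0$, the left side of (3) is at most $C$ by Lemma 2 and compactness. Let $\tau>t_0$ and $t_0\le t<\tau$. Put $Q_t=1+\|e_t\|^2$ and
$$\zeta_t=\sum_i\langle p_i(x_{i,t},\tilde\sigma_{i,t})-q_i(x_{i,t},\tilde\sigma_{i,t},\xi_{i,t}),\,x_{i,t}-x_i^*\rangle.$$

*Primal step.* Lemma 2 and the definition of $B_t$ give $\|\tilde\mu_{i,t}-\mu^*-e_t\|\le2\sqrt m\,\kappa_t$. In particular, the stacked vector $s_t$ satisfies $\|s_t\|^2\le CQ_t$. Since $\tilde\mu_{i,t}\ge\mathbf 0$ and $g_i$ is convex and Lipschitz,
$$\begin{aligned}\sum_i\langle\nabla g_i(x_{i,t})\tilde\mu_{i,t},x_{i,t}-x_i^*\rangle&\ge\sum_i\langle\tilde\mu_{i,t},g_i(x_{i,t})-g_i(x_i^*)\rangle\\&\ge\langle\mu^*+e_t,\Delta_t\rangle-C\kappa_tE_t.\end{aligned}$$
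Strong monotonicity, convexity of $g$ and (1) give $\langle G(x_t),x_t-x^*\rangle+\langle\mu^*,\Delta_t\rangle\ge\rho E_t^2$. Including the aggregate error from Lemma 2, we obtain
$$\langle s_t,x_t-x^*\rangle\ge\rho E_t^2+\langle e_t,\Delta_t\rangle-C(\kappa_t+\varepsilon_t)E_t-\zeta_t.$$
Nonexpansiveness of the projection and Young's inequality now yield
$$\frac{E_{t+1}^2-E_t^2}{\alpha_t}\le-\frac{7\rho}4E_t^2-2\langle e_t,\Delta_t\rangle+2\zeta_t+C(\kappa_t^2+\varepsilon_t^2+\alpha_tQ_t).\tag{10}$$

*Dual step.* Since $\|\Delta_t\|\le M\sqrt NE_t$ and $\gamma_t\le\bar\gamma$,
$$N\gamma_t^2\|b_t\|^2\le\tfrac\rho4\gamma_tE_t^2+N\gamma_t\beta_t\|\bar\mu_t\|^2.$$
Also, $-2\langle e_t,\bar\mu_t\rangle=\|\bar\mu_t-e_t\|^2-\|e_t\|^2-\|\bar\mu_t\|^2$, and $\|\bar\mu_t-e_t\|\le\chi+\sqrt m\kappa_0$. Square the bound in Lemma 3, using $\|e_t+\gamma_tb_t\|\le CQ_t$ for the cross term. This gives
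$$N(\|e_{t+1}\|^2-\|e_t\|^2)\le2\gamma_t\langle e_t,\Delta_t\rangle+\tfrac\rho4\gamma_tE_t^2+\gamma_t\beta_t(C-Q_t)+C(\kappa_t-\kappa_{t+1})Q_t.\tag{11}$$

*Combination.* Let
$$V_t=1+\frac{\gamma_{t-1}}{\alpha_{t-1}}E_t^2+N\|e_t\|^2\ge Q_t.$$
Unequal primal and dual weights of this kind are familiar from [16]. The stepsize conditions imply $\gamma_t/\alpha_t-\gamma_{t-1}/\alpha_{t-1}\le\rho\gamma_t$. Adding $\gamma_t$ times (10) to (11) cancels the inner products and gives
$$\begin{aligned}V_{t+1}-V_t\le{}&-\tfrac\rho2\gamma_tE_t^2+2\gamma_t\zeta_t+C\gamma_t(\beta_t+\kappa_t^2+\varepsilon_t^2)\\&+\big(\gamma_t(C\alpha_t-\beta_t)+C(\kappa_t-\kappa_{t+1})\big)Q_t.\end{aligned}\tag{12}$$
By the Cauchy–Schwarz inequality, $\varepsilon_t^2\le C\vartheta^t+C\sum_{k<t}\vartheta^{t-k}\|x_{k+1}-x_k\|^2$. The terms with $k<t_0$ are bounded by compactness, and the others satisfy $\|x_{k+1}-x_k\|^2\le C\alpha_kQ_k$. Since $\gamma_t$ is non-increasing,
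$$\sum_{t=t_0}^{\tau-1}\gamma_t\varepsilon_t^2\le C+C\sum_{t=t_0}^{\tau-1}\gamma_t\alpha_tQ_t.\tag{13}$$

*Noise.* As in [17], we absorb the noise into the term from strong monotonicity. For every $t$, we have $\mathbb E[\zeta_t\mid\mathscr F_t]=0$ and $|\zeta_t|\le2S\sqrt NE_t$. Put $\lambda=\rho/(32NS^2\gamma_0)$. Hoeffding's lemma gives
$$\mathbb E[\exp(2\lambda\gamma_t\zeta_t)\mid\mathscr F_t]\le\exp(8\lambda^2NS^2\gamma_t^2E_t^2)\le\exp(\lambda\rho\gamma_tE_t^2/4).$$
Apply Ville's inequality to the associated nonnegative supermartingale. With probability at least $1-\delta$, simultaneously for all $\tau$,
$$\sum_{t=t_0}^{\tau-1}\big(2\gamma_t\zeta_t-\tfrac\rho4\gamma_tE_t^2\big)\le C\gamma_0\ln\tfrac1\delta.$$

On this event, sum (12) and use (13) and $V_{t_0}\le C$:
$$V_\tau+\frac\rho4\sum_{t=t_0}^{\tau-1}\gamma_tE_t^2\le CA_\tau+\sum_{t=t_0}^{\tau-1}\big(\gamma_t[C\alpha_t-\beta_t]_++C(\kappa_t-\kappa_{t+1})\big)V_t.$$
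The same inequality holds at all times between $t_0$ and $\tau$, and $A_\tau$ is nondecreasing. The discrete Gronwall inequality gives (3), because $\sum_t(\kappa_t-\kappa_{t+1})\le\kappa_0$, $\|\bar\mu_\tau\|^2\le CV_\tau$, and the terms with $t<t_0$ are bounded. ∎

### E. Proof of Lemma 5

Write $\tilde\mu_{1,t}=(\nu_t,\lambda_t)\ge\mathbf 0$. Player 1 updates by
$$u^\pm_{t+1}=\Pi_{[0,1]}[(1-\alpha_t)u_t^\pm+\alpha_t(\nu_t+\theta\lambda_t\pm\xi_t)],$$
$$v_{t+1}=\Pi_{[0,1]}[(1-\alpha_t)v_t+\alpha_t\theta\lambda_t].$$

One of the two arguments defining $u^\pm_{t+1}$ is at least $\alpha_t$, so $Y_{t+1}\ge\alpha_t$. If either argument exceeds 1, then $Y_{t+1}\ge1$. Otherwise projection decreases neither. Thus
$$Y_{t+1}\ge\min\{1,(1-\alpha_t)Y_t+2\alpha_t\nu_t\}.$$
Since $Y_0=2$, we get $Y_1\ge\max\{\alpha_0,\min\{1,2(1-\alpha_0)\}\}\ge2/3$.

The first entry of $g_1$ is always at least 1. For $t\ge1$ this gives $[\mu_{1,t}]_1\ge\gamma_{t-1}$, and hence $\nu_t\ge\underline w\gamma_{t-1}/N=c\gamma_{t-1}$. This proves (5).

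For $i\ge2$, the second entry of $g_i$ is nonpositive. For $i=1$, it is at most $3\theta^2\mathbb 1\{Y_t<3\theta\}$. Summing the dual updates and using column-stochasticity proves (6). Inequality (7) follows from $0\le\lambda_t\le\Lambda_t/r$.

Finally, let $\gamma_t$ be non-increasing. Since $c\le1/2$, we have $Y_1\ge c\gamma_0$. If $Y_t\ge c\gamma_{t-1}$, then (5) gives $Y_{t+1}\ge c\gamma_{t-1}\ge c\gamma_t$. ∎

### F. Proof of Theorem 1

Since $rc\le1/2$ and $T\ge4$, we have $\theta^3\le1/864$, so $\theta<1/9$. Fix a run on $\Gamma_\theta$ and define
$$\mathcal T=\{0\le k\le T-2:Y_k<3\theta\},\qquad \ell_k=\min\Big\{1,\sum_{k<s<T}\alpha_s\Big\}.$$
Neither 0 nor 1 belongs to $\mathcal T$, because $Y_0=2$ and $Y_1\ge2/3$.

By (6), $\Lambda_s\le3\theta^2\sum_{k\in\mathcal T,\,k<s}\gamma_k$ for $s\le T-1$. Unroll (7) from $v_0=0$ and exchange the sums. For $t\le T$,
$$v_t\le\frac{3\theta^3}r\sum_{k\in\mathcal T}\gamma_k\sum_{k<s<t}\alpha_s\prod_{s<j<t}(1-\alpha_j)\le\frac{3\theta^3}r\sum_{k\in\mathcal T}\ell_k\gamma_k.\tag{14}$$
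We claim that
$$\sum_{k\in\mathcal T}\ell_k\gamma_k\le\frac{18\,\theta T}c.\tag{15}$$

*Case 1: $\gamma_t$ is non-increasing.* For $k\in\mathcal T$, Lemma 5 gives $c\gamma_k\le c\gamma_{k-1}\le Y_k<3\theta$. Since $\ell_k\le1$, (15) follows.

*Case 2: $\alpha_t$ is non-increasing.* Define $Z_1=0$ and, for $1\le t\le T-1$,
$$Z_{t+1}=(1-\alpha_t)Z_t+c\,\alpha_t\gamma_{t-1}\mathbb 1\{t-1\in\mathcal T\}.\tag{16}$$
We show by induction that $0\le Z_t\le\min\{Y_t,9\theta\}$.

If $t-1\notin\mathcal T$, then $Z_{t+1}\le Z_t\le9\theta$. If $t-1\in\mathcal T$, then $t\ge3$, and (5) gives
$$\alpha_t\le\alpha_{t-1}\le\alpha_{t-2}\le Y_{t-1}<3\theta.$$
Also $Z_{t-1}\le Y_{t-1}<3\theta$, so $Z_{t+1}\le Z_{t-1}+\alpha_{t-1}+\alpha_t<9\theta$. In both situations $Z_{t+1}\le1$. Comparing (16) with (5) then gives $Z_{t+1}\le Y_{t+1}$, which completes the induction.

Let $\tau_t=\min\{1/\alpha_t,T\}$, with $\tau_t=T$ when $\alpha_t=0$. This sequence is nondecreasing, and
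$$\ell_{t-1}\le\min\{1,T\alpha_t\}=\tau_t\alpha_t\le1.$$
Multiply (16) by $\tau_t$ and sum by parts:
$$c\sum_{k\in\mathcal T}\ell_k\gamma_k\le\sum_{t=1}^{T-1}\tau_t(Z_{t+1}-Z_t)+\sum_{t=1}^{T-1}\tau_t\alpha_tZ_t\le\tau_{T-1}Z_T+9\theta T\le18\theta T.$$
This proves (15).

Combining (14) and (15) gives
$$v_t\le\frac{54\,\theta^4T}{rc}=\frac\theta2\qquad(0\le t\le T).$$
The equilibrium of $\Gamma_\theta$ has $v^*=\theta$, which proves i).

For ii), run both games with the same samples and the same random seed. Their functions and gradients agree wherever $v\le\theta/2$, and the run on $\Gamma_\theta$ stays in this region. By induction, the two histories and stepsize sequences agree up to time $T$. Both runs therefore return the same $\hat x$.

By (4), the two equilibria are at least $\theta/4$ apart. In every realization, $\hat x$ is at distance at least $\theta/8$ from one of them. Thus the two failure probabilities sum to at least 1. ∎

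### G. Proof of Theorem 2

Let $\Phi_T$ denote the left side of (3) at $\tau=T$. When $\gamma_t$ is non-increasing, convexity and $\alpha_{T-1}\le1$ give
$$\|\bar x_T-x^*\|^2\le\frac1T\sum_{t=1}^TE_t^2\le\frac{\Phi_T}{T\gamma_{T-1}},\qquad E_T^2\le\frac{\alpha_{T-1}\Phi_T}{\gamma_{T-1}}.\tag{17}$$

By (2), Lemma 4 applies with $t_0=1$ and $\kappa_t=CT^{-1/3}$. We have $\sum_{t<T}\alpha_t\gamma_t\le CT^{-1/3}\ln T\le C$ and $\sum_{t<T}\gamma_t(\beta_t+\kappa_t^2)\le C$. Hence $\Phi_T\le C(1+T^{-1/3}\ln\frac1\delta)$ with probability at least $1-\delta$. Now use (17) and $\alpha_{T-1}\le1/(\rho T)$. ∎

### H. Proof of Theorem 3

*Part i).* Since $a_1<1$ and $a_3>0$, the stepsize conditions of Lemma 4 hold for a $t_0$ independent of $T$. For $k\le t$ we have $\gamma_k\le(1+t-k)\gamma_t$, so (2) allows $\kappa_t=C\gamma_t$.

The exponential factor in (3) is bounded. If $a_1>a_2$, its summands vanish for large $t$. If $a_1>1-a_3$, then $\sum_t\alpha_t\gamma_t<\infty$. Therefore, with probability at least $1-\delta$,
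$$\Phi_T\le C\Big(1+\ln\tfrac1\delta+\sum_{t=1}^T\big(t^{-a_2-a_3}+t^{-3a_3}\big)\Big).$$
For $b>0$, $\sum_{t=1}^Tt^{-b}\le C\max\{1,T^{1-b}\}\ln T$, and the logarithm is needed only for $b=1$. Substitution in (17) proves i).

*Part ii).* We use two choices of $\theta$.

First take $\theta=c\gamma_{T-1}/5\le1/10$. Lemma 5 gives $Y_t\ge5\theta$ for $1\le t\le T$, whereas $u^++u^-=2\theta$ at equilibrium. Hence
$$\|\bar x_T-x^*\|^2\ge9\theta^2/2\ge T^{-2a_3}/C.$$

Next let $\Sigma=\sum_{t<T}\gamma_t\le CT^{1-a_3}$. Summing (6) gives $\Lambda_t\le3\theta^2\Sigma$ for $t\le T$. Since $\beta_t$ is non-increasing, induction in (6) also gives $\Lambda_t\le3\theta^2/\beta_{T-1}$. Take
$$\theta^2=\min\Big\{\frac1{81},\ \frac r6\max\Big\{\frac1\Sigma,\beta_{T-1}\Big\}\Big\}.$$
Then $\Lambda_t\le r/2$, and (7) gives $v_t\le\theta/2$ for $t\le T$. Thus
$$\|\bar x_T-x^*\|^2\ge\theta^2/4\ge T^{-\min\{a_2,1-a_3\}}/C.$$
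The better of the two choices proves ii). ∎

### I. Proof of Corollary 1

All the listed schedules satisfy $a_1>a_2$, so Theorem 3 applies. The values $1/4$ and $2/3$ follow by substitution.

In the range of [1], $a_2\ge a^\star$ and $a_3\ge a^\star/2$ give $\frac52a^\star\le2a_2+a_3<1$. Conversely, $(a_1,a_2,a_3)=(9/10,2a,a)$ lies in that range for $0<a<1/5$, and it has $a^\star=2a$. ∎

### J. Proof of Theorem 4

Write $\gamma=\bar\gamma/\ln T$ and $\ell=1+\gamma\ln\frac1\delta$. Let $R\ge1$ be a deterministic number, fixed below, and put $\omega_t=\min\{1,R/(t+1)\}$. Then
$$\omega_k\le(1+t-k)\omega_t\ \ (k\le t),\qquad \vartheta^t\le C\omega_t,\qquad \sum_{t\ge0}\omega_t^2\le2R.$$
No constant $C$ in this proof depends on $R$.

Suppose $1\le\tau\le T$ and $\|\bar\mu_k\|\le R$ for all $k<\tau$. Lemma 2 gives $\|s_k\|\le CR$. Together with compactness, this gives $\|x_{k+1}-x_k\|\le C\omega_k$ for $k<\tau$. Hence $\varepsilon_t\le C\omega_t$ for $t\le\tau$. By (2), there is a constant $C_1$ such that $D_t\le C_1\omega_t$ for $t\le\tau$.

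Apply Lemma 4 with $\kappa_t=C_1\omega_t$ and $t_0=1$. Since $\sum_{t<T}\gamma\alpha_t\le C$, on the event of that lemma we have
$$\|\bar\mu_\tau\|^2\le\Phi_\tau\le C_2(\ell+R)$$
for a constant $C_2\ge1$.

Choose $R=2C_2\ell$. Then $C_2(\ell+R)\le2C_2R\le R^2$, so $\|\bar\mu_\tau\|\le R$. Because $\bar\mu_0=\mathbf 0$, induction shows that the supposition holds for every $\tau\le T$ on this single event. Thus $\Phi_T\le C\ell$. By (17), both errors are at most $C\ell/(T\gamma)\le C\ln(T/\delta)/T$. ∎

### K. Proof of Proposition 1

Let $\Lambda_t=\sum_i\mu_{i,t}$. We show by induction that $x_t=\mathbf 1$ and $\Lambda_t\le\sqrt{r/\beta_t}$. Both hold at $t=0$.

If they hold at time $t$, then $s_{i,t}\le-1+\sqrt{r\beta_t}\,\Lambda_t/r\le0$, so $x_{t+1}=\mathbf 1$. Moreover,
$$\Lambda_{t+1}=(1-\gamma_t\beta_t)\Lambda_t+\gamma_t\sqrt{r\beta_t}\le\sqrt{r/\beta_t}\le\sqrt{r/\beta_{t+1}}.$$
Consequently $\mathcal R_g(T)=\sum_{t=1}^T\sqrt{r\beta_t}\ge\sqrt r\,T^{1-a_2/2}$. ∎
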